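# Exact Optimality of Replicated Saturated Designs under Asymmetric Errors, with Application to Weighing Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**: Optimal designs under asymmetric errors are usually derived from asymptotic covariance matrices. We develop a finite-sample theory in which the estimator is optimized along with the design. For log-gamma errors of any shape, including extreme value errors, we obtain a sharp bound on the minimax covariance matrix over all designs and all estimators. For general skewed errors, we obtain a corresponding result for unbiased second-order estimators. In both settings, if there is a *D*-optimal design measure with as many support points as parameters, and the number of runs is a multiple of this number, then the exact *D*-optimal designs are precisely the equal replications of such supports. Other designs with the same asymptotic information matrix can lose a fixed fraction of efficiency. Exact optimal chemical and spring balance weighing designs are deduced.

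## 1. Introduction

When errors are skewed, the second-order least squares (SLS) estimator of Wang and Leblanc (2008) improves on ordinary least squares (OLS). Gao and Zhou (2014) introduced design criteria based on its asymptotic covariance matrix. Bose and Mukerjee (2014) developed the corresponding approximate theory and applied it to binary design points. For ease of implementation, they also found equivalent design measures with smaller support. Later contributions include Yin and Zhou (2017), Yeh and Zhou (2021) and, for estimators of higher degree, Zabolotnii (2026). For one-sided errors, Lin, Martin and Yang (2019) chose designs by optimizing a Hellinger information bound.

These criteria are asymptotic. They do not say which design is best for $q$ parameters and $N$ runs when $N/q$ is moderate, as is usual in weighing. The difficulty is that the best estimator is nonlinear, and its covariance matrix is not determined by the first two moments of the design.

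We answer this question for the *D*-criterion whenever $q$ divides $N$ and an optimal design measure with $q$ support points exists. The answer is that minimal support is *necessary* for optimality. This has no counterpart under normal errors, where designs with the same moment matrix are equivalent.

Section 2.1 contains the main result, which concerns log-gamma errors and places no restriction on the estimator. We know of no earlier exact optimality theorem of this kind for a specified non-normal error distribution. Section 2.2 treats general skewed errors and gives the finite-sample counterpart of the SLS theory. Section 3 deals with binary design points. Proofs are collected in the appendix.

## 2. Exact theory

Let the design space $\Omega$ be a compact set spanning $\mathbb R^q$. An exact design is an $N\times q$ matrix $X$ of rank $q$ with rows $x_i^T$, where $x_i\in\Omega$. The model is $y=X\theta+\varepsilon$, with independent errors. We call $X$ *$m$-fold saturated* if it has $q$ distinct rows, each occurring $m$ times.

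Write $P=X(X^TX)^{-1}X^T$ and $M=I_N-P$. Let $1_N$ be the vector of ones and $\|\cdot\|$ the Euclidean norm. Matrix inequalities are in the nonnegative definite sense, and functions of symmetric matrices are defined through their eigenvalues. For a design measure $p$, put $G(p)=\int xx^Tdp$ and $g(p)=\int x\,dp$.

### 2.1 Log-gamma errors and arbitrary estimators

Suppose $\varepsilon_i$ has density $\exp(\alpha_iz-e^z)/\Gamma(\alpha_i)$, with $\alpha_i>0$ known. A known common change of location and scale makes no difference. Shape 1 gives the extreme value errors of Weibull regression, and half-integer shapes give logarithms of sample variances. The normal and exponential laws arise as limits. Apart from the normal, these are the only location families that are one-parameter exponential families (Ferguson, 1962).

An estimator is equivariant if adding $X\beta$ to $y$ adds $\beta$ to it. The equivariant estimator with the smallest mean squared error matrix is that of Pitman (1939),

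$$\hat\theta(y)=(X^TX)^{-1}X^T\{y-E(\varepsilon\mid M\varepsilon=My)\}.$$

It is unbiased, and its covariance matrix $V$ is free from $\theta$. It is also minimax (Girshick and Savage, 1951; Kiefer, 1957): for *every* estimator $\tilde\theta$ and every $W\ge0$,

$$\sup_\theta E\{(\tilde\theta-\theta)^TW(\tilde\theta-\theta)\}\ge \operatorname{tr}(WV),$$

with equality for $\hat\theta$. We therefore call $X$ *D*-optimal if it minimizes $\det V$, and similarly for other criteria.

In general $V$ has no closed form. We bound it by letting $\alpha=(\alpha_1,\dots,\alpha_N)$ vary with $X$ fixed, writing $V(\alpha)$, $\hat\theta_\alpha$ and $E_\alpha$ accordingly. Let $e_i$ be the $i$th unit vector and $K(\alpha)=\sum_i\alpha_ix_ix_i^T$. For $k\ge1$ and $a>0$, let

$$\psi_k(a)=k!\sum_{j=0}^\infty (a+j)^{-k-1}=\int_0^\infty\frac{s^ke^{-as}}{1-e^{-s}}\,ds .$$

The trigamma function $\psi_1$ is a decreasing, strictly log-convex bijection of $(0,\infty)$. Its inverse, denoted by $\chi$, is decreasing and convex.

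**Lemma 1**. *Let $b_i=E_{\alpha+e_i}\{\hat\theta_\alpha(\varepsilon)\}$. Then*

(a) $\sum_i\alpha_ib_ix_i^T=I_q$,

(b) $V(\alpha+e_i)\le V(\alpha)-b_ib_i^T$, $1\le i\le N$,

(c) $V(\alpha)\ge K(\alpha)^{-1}$.

**Lemma 2**. *If $V$ and $V-bb^T$ are positive definite and $\|\chi(V)b\|\ge1$, then*

$$\operatorname{tr}\chi(V-bb^T)\ge\operatorname{tr}\chi(V)+\|\chi(V)b\|^2 .$$

These lemmas let us track $\operatorname{tr}\chi(V)$ through a sequence of rank-one updates, each chosen by averaging. That strategy recalls the barrier method of Batson, Spielman and Srivastava (2012). Here it yields a sharp inequality.

**Theorem 1**. *If $\|x_i\|\le1$ for every $i$, then*

$$\operatorname{tr}\chi\{V(\alpha)\}\le\alpha_1+\dots+\alpha_N .$$

*Equality holds if and only if the distinct rows of $X$ form an orthonormal basis of $\mathbb R^q$.*

**Theorem 2**. *Let $G^*$ be the value of $G(p)$ at a design measure maximizing $\det G(p)$.*

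(a) *For log-gamma errors with common shape $\alpha_0$, every $N$-run design satisfies*

$$\det V\ge\{\psi_1(N\alpha_0/q)/q\}^q/\det G^* .$$

*Equality holds if and only if $N=mq$, $X$ is $m$-fold saturated and $X^TX=NG^*$.*

(b) *For standard exponential errors, every $N$-run design satisfies $\det V\ge (q/N^2)^q/\det G^*$, and the designs described in* (a) *attain this bound.*

For polynomial regression of any degree on an interval, the *D*-optimal measure is uniform on $q$ points (Hoel, 1958). Thus Theorem 2 settles that case for all $N=mq$, even under the nonregular exponential model.

Some condition on the error law is needed. Suppose the errors take two values, $q=1$ and $\Omega=\{1,1/2\}$. Then one run at each point determines $\theta$ exactly, while two runs at the point 1 do not.

### 2.2 General errors and second-order estimators

Now let the errors have mean zero and common moments $\mu_2,\mu_3,\mu_4$. Put

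$$\gamma^2=\mu_3^2/\mu_2^3,\qquad \nu=\mu_4/\mu_2^2-1-\gamma^2,\qquad t=\gamma^2/(\nu+\gamma^2),\qquad \tau=t/(1-t),$$

and assume that $0<t<1$. The asymptotic information matrix under SLS estimation is proportional to $H(p)=G(p)-tg(p)g(p)^T$.

We consider estimators $l^Ty+y^TBy$ of $c^T\theta$ that are unbiased for all $\theta$ and $\mu_2$. By a theorem of Koopmann (1982), these are all the estimators that are unbiased whenever the errors have mean zero and are uncorrelated with a common variance; see Lei and Wooldridge (2022, Theorem 2.2). That they can beat OLS goes back to Anderson (1962) and Gnot et al. (1992). Lemma 3 belongs to this line of work and puts the optimum in a form suited to design.

Let $N>q$, let $h_i=P_{ii}$, and let $R$ be the matrix with entries $M_{ij}^2$. It is nonnegative definite, with nonnegative entries and row sums $1-h_i$. Hence

$$0\le R\le\operatorname{diag}(1-h_1,\dots,1-h_N).\tag{1}$$

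Define $\varphi(r)=\gamma^2r/\{\nu r+2(1-r)\}$ on $[0,1]$, put $\Phi=\varphi(R)$, and let

$$C(X)=X^TX+X^T\Phi X-(1_N^T\Phi1_N)^{-1}X^T\Phi1_N1_N^T\Phi X.\tag{2}$$

**Lemma 3**. *Among the above estimators of $c^T\theta$, the smallest value of the maximum variance over $\theta$ is $\mu_2c^TC(X)^{-1}c$.*

The coefficients of the best estimator involve the moments, but its unbiasedness does not depend on their being correctly specified. In this setting, *D*-optimality means maximizing $\det C(X)$.

Note that $R\ge(1-2\max h_i)I_N$. So, if $\max h_i\to0$ along designs converging to $p$, then $C(X)/N\to H(p)/(1-t)$. Thus $C(X)$ is a finite-sample version of the SLS information matrix.

**Lemma 4**. *Let $N=mq$ with $m,q\ge2$. Put $\tau_m=\varphi(1-1/m)$ and $\delta=1_N^TM1_N/N$. Then*

$$\det C(X)\le\det(X^TX)\,(1+\tau_m)^{q-1}e^{\tau\delta},$$

*with equality for every $m$-fold saturated design.*

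**Theorem 3**. *Let $N=mq$ with $m,q\ge2$. Suppose $\det H(p)$ is maximized by a design measure with $q$ support points. Then $X$ maximizes $\det C(X)$ if and only if it is $m$-fold saturated on the support of such a measure.*

**Example 1**. For a chemical balance, $\Omega$ consists of the nonnull vectors with entries $0,\pm1$, and $G^*=I_q$. Suppose a Hadamard matrix $Z$ of order $q$ exists. By Theorem 2(a) and the arithmetic-geometric mean inequality, the *D*-, *A*- and *E*-optimal designs in $mq$ runs under log-gamma errors are exactly the $m$-fold replications of Hadamard matrices.

Now compare $X_+=(Z^T,Z^T)^T$ with the foldover $X_-=(Z^T,-Z^T)^T$. The approximate SLS theory prefers $X_-$, which has $H=I_q$, to $X_+$, which has $\det H=1-t$.

The exact ordering is the reverse. For $X_-$, the OLS error is linear in the differences $\varepsilon_i-\varepsilon_{q+i}$, while the residuals depend only on the corresponding sums. Hence, with identically distributed errors, the Pitman estimator is OLS up to centering. Also $RX_-=0$, so that $C(X_-)=2qI_q$. The foldover thus gains nothing from asymmetry. For $X_+$, the matrix $V$ is smaller by the factor $2\psi_1(2\alpha_0)/\psi_1(\alpha_0)$, and $q-1$ eigenvalues of $C$ are larger by the factor $1+\tau_2$. □

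## 3. Binary design points

For a spring balance, $\Omega$ is the set of nonnull binary vectors. When $q\ge3$ and a Hadamard matrix of order $q+1$ exists, there is a symmetric balanced incomplete block (BIB) design with $q$ symbols and blocks of size $(q+1)/2$. We call its $q$ blocks, regarded as design points, a *Hadamard design*.

Bose and Mukerjee (2014, Theorem 3(a) and Section 3.3) showed that the uniform measure on a Hadamard design maximizes $\det H(p)$ if and only if $t\le q/(q+1)$. In the approximate theory, every BIB design with the same $q$ and block size does equally well.

### 3.1 Optimality results

**Theorem 4**. *Let $q\ge3$ and $N=mq$ with $m\ge2$. Suppose a Hadamard matrix of order $q+1$ exists.*

(a) *Under log-gamma errors of any common shape, $X$ is D-optimal if and only if it consists of $m$ copies of a single Hadamard design. These designs are also D-optimal under exponential errors.*

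(b) *Under second-order estimation with $0<t\le q/(q+1)$, the same designs, and no others, are D-optimal.*

(c) *If $t>q/(q+1)$, they fail to be D-optimal under second-order estimation for all large $m$.*

The next result covers all $q$. As usual, *D*-efficiency is the $q$th root of the appropriate ratio of determinants, taken relative to the best design with the same $N$.

**Theorem 5**. *Let $X$ consist of $m\ge2$ copies of a $q\times q$ binary matrix of maximal absolute determinant. As $q\to\infty$, its D-efficiency is $1-O(q^{-19/40}\log q)$, uniformly in $m$. This holds under log-gamma errors uniformly in the common shape, under exponential errors, and under second-order estimation for each fixed $t$.*

### 3.2 The effect of the support size

Table 1 shows the gain over OLS in an $m$-fold saturated design. The variance ratio for the Pitman estimator is $m\psi_1(m\alpha_0)/\psi_1(\alpha_0)$, or $1/m$ for exponential errors. The ratio for the second-order estimator is $1/(1+\tau_m)$, and applies to contrasts among the $q$ mean responses.

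Table 1. *Variance relative to OLS in an m-fold saturated design*

| Errors | Estimator | $m=2$ | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Extreme value | Pitman | 0.784 | 0.720 | 0.673 | 0.639 | 0.608 |
| | Second-order | 0.797 | 0.760 | 0.735 | 0.719 | 0.705 |
| Log-gamma, $\alpha_0=1/2$ | Pitman | 0.667 | 0.568 | 0.497 | 0.448 | 0.405 |
| | Second-order | 0.705 | 0.663 | 0.637 | 0.621 | 0.607 |
| Exponential | Pitman | 0.500 | 0.333 | 0.200 | 0.100 | 0 |
| | Second-order | 0.600 | 0.556 | 0.529 | 0.514 | 0.500 |

A BIB design with larger support can lose almost all of this gain.

**Example 2**. Let $q\equiv3 \pmod 4$ be prime, let $J_q=1_q1_q^T$, and let $\Lambda$ have the Legendre symbol of $j-i$ modulo $q$ as its $(i,j)$th entry. Then $\Lambda^T=-\Lambda$, $\Lambda J_q=0$ and $\Lambda^2=J_q-qI_q$. The rows of $Z=(J_q+I_q+\Lambda)/2$ form a Hadamard design. The designs $X_1=(Z^T,Z^T)^T$ and $X_2=(Z^T,Z)^T$ are BIB designs with identical parameters, so they have the same $H(p)$ for every $t$.

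For $X_2$, the matrix $P$ has diagonal blocks $I_q/2$ and off-diagonal blocks $U/2$ and $U^T/2$, where

$$U=(Z^T)^{-1}Z=\{(1-q)I_q+2\Lambda+2J_q\}/(q+1).$$

Hence

$$\operatorname{tr}(PR)=\tfrac14\Big(q+\sum_{i,j}U_{ij}^3\Big)=q(3q-1)/(q+1)^2<3 .$$

By (1), $R\le I_N/2$, so $\Phi\le\gamma^2R$. Therefore $1\le\det C(X_2)/\det(X_2^TX_2)\le e^{3\gamma^2}$. For $X_1$, the corresponding ratio is $(1+\tau_2)^{q-1}$. The *D*-efficiency of $X_2$ relative to $X_1$ thus tends to $1/(1+\tau_2)$ as $q\to\infty$. For errors with the moments of the exponential law, this limit is 0.6. □

The exact optimum remains open in general when $q$ does not divide $N$ or no optimal measure has $q$ support points. The bounds in Theorem 2 remain valid in those cases.

## Appendix: Proofs

***Proof of Lemma 1.*** Write $\hat\theta=\hat\theta_\alpha$ and $\xi_i=e^{\varepsilon_i}$, a gamma variable with mean and variance $\alpha_i$. For $s\in\mathbb R^N$, the law of $\varepsilon+s$ has density

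$$\prod_i\exp\{-\alpha_is_i-(e^{-s_i}-1)\xi_i\}$$

relative to that of $\varepsilon$. Near $s=0$, its first derivatives are dominated by a square integrable function. Also, $\hat\theta(\varepsilon)$ has moments of all orders. So, for any polynomial $f$ in $\hat\theta$,

$$\frac{\partial}{\partial s_i}E_\alpha f(\varepsilon+s)\Big|_{s=0}=E_\alpha\{(\xi_i-\alpha_i)f(\varepsilon)\}=\alpha_i(E_{\alpha+e_i}f-E_\alpha f).\tag{A.1}$$

(a) Differentiate the identity $E_\alpha\hat\theta(\varepsilon+X\theta)=\theta$ at $\theta=0$ and use (A.1).

(b) The estimator $\hat\theta(y+s)$ is equivariant for every $s$. Hence, for each $c$, $E_\alpha\{c^T\hat\theta(\varepsilon+s)\}^2$ is smallest at $s=0$. By (A.1), $E_{\alpha+e_i}\{\hat\theta(\varepsilon)\hat\theta(\varepsilon)^T\}=V(\alpha)$. Under the shapes $\alpha+e_i$, the equivariant estimator $\hat\theta-b_i$ therefore has mean squared error matrix $V(\alpha)-b_ib_i^T$. This is at least $V(\alpha+e_i)$.

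(c) By (a) and (A.1), the covariance of $\hat\theta(\varepsilon)$ with $\sum_i(\xi_i-\alpha_i)x_i$ is $I_q$. The latter vector has covariance matrix $K(\alpha)$, and the Cauchy–Schwarz inequality gives the result. □

Lemma 2 rests on two auxiliary lemmas. The monotonicity properties used in the first are known (Alzer and Wells, 1998; Alzer, 2001; Yang, 2017). We include short proofs.

**Lemma A.1.** *Let $Q=\frac34(\psi_3/\psi_2)^2-\frac12\psi_4/\psi_2$. Then $a^2Q(a)$ is nonincreasing and lies in $[0,3/4]$.*

*Proof.* We have

$$a^2Q(a)=\Big(\frac{a\psi_3}{\psi_2}\Big)^2\Big(\frac34-\frac{\psi_2\psi_4}{2\psi_3^2}\Big).$$

It suffices to show that $a\psi_3/\psi_2$ decreases and is at most 3, and that $\psi_2\psi_4/\psi_3^2$ increases and lies in $[4/3,3/2]$.

We use the monotone likelihood ratio rule. If the ratio of two positive functions is monotone, then the ratio of their Laplace transforms is monotone in the opposite direction and obeys the same bounds.

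After integration by parts, $a\psi_3$ and $\psi_2$ are transforms of functions with ratio $3-s/(e^s-1)$. This increases and is at most 3, which gives the first assertion.

Next, $\psi_2\psi_4$ and $\psi_3^2$ are transforms of convolutions. Split their argument $2z$ as $z(1+v)+z(1-v)$. The ratio of the convolutions is then $(1+Ev^2)/(1-Ev^2)$, where $v$ has density on $(0,1)$ proportional to

$$(1-v^2)^2/(\cosh z-\cosh zv).$$

The logarithmic derivative of this density in $v$ depends on $z$ only through the term $z\sinh(zv)/(\cosh z-\cosh zv)$. This term is a ratio of power series in $z^2$. The ratios of their coefficients are $2kv^{2k-1}/(1-v^{2k})$, $k\ge1$, which decrease in $k$. So the term decreases in $z$, and hence so does $Ev^2$.

As $z\to0$ and $z\to\infty$, the densities become proportional to $1-v^2$ and $(1-v^2)^2$, giving $Ev^2=1/5$ and $1/7$. Thus the ratio of the convolutions decreases from $3/2$ to $4/3$, which gives the second assertion. □

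For $a,w>0$, put

$$S(a,w)=\frac{\psi_1(a)-\psi_1(w)}{w-a},\qquad T(a,w)=\frac{S(a+1,w)}{S(a,w)},$$

with $S(a,a)=\psi_2(a)$. Both functions are smooth and positive.

**Lemma A.2.** *If $w<w'$, then $T(a,w')/T(a,w)$ is nondecreasing in $a$.*

*Proof.* Let $\sigma=\partial^2\log S/\partial a\,\partial w$. The mixed derivative of $\log T$ is $\sigma(a+1,w)-\sigma(a,w)$, so it suffices to prove that $\partial\sigma/\partial a\ge0$.

Fix $w$, let primes denote derivatives in $a$, and put

$$d=a-w,\qquad Y(a)=\frac{\psi_1(w)-\psi_1(a)}{\{\psi_2(a)\psi_2(w)\}^{1/2}},\qquad r=Y/d>0,\qquad \Delta=r^3-Y'.$$

Differentiation gives $Y''=QY$, $Y(w)=0$ and $Y'(w)=1$. Hence $\Delta\to0$ as $a\to w$, and

$$Y(a)=d+\int_w^a(a-s)Q(s)Y(s)\,ds.\tag{A.2}$$

In particular, $r\ge1$.

For $a\ne w$, we have $\sigma=Y^{-2}-d^{-2}$, so $\partial\sigma/\partial a=2\Delta/Y^3$. We must therefore show that $\Delta\ge0$ for $a>w$ and $\Delta\le0$ for $a<w$. From $r'=(Y'-r)/d$,

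$$d\,\Delta'=-3r^2\Delta+r\{3r^2(r^2-1)-Q(a)d^2\}.\tag{A.3}$$

Let $a>w$. By Lemma A.1, $Q$ is nonnegative and nonincreasing, so (A.2) gives $r\ge1+Q(a)d^2/6$. The expression in braces in (A.3) is then nonnegative. Thus $\Delta'>0$ wherever $\Delta<0$. Since $\Delta$ vanishes at $w$, it cannot become negative to the right of $w$.

Let $a<w$, and put $c=a^2Q(a)\le3/4$. By Lemma A.1, $Q(s)\le c/s^2$ on $[a,w]$. Let $r_c$ be the value of $r$ obtained on replacing $Q(s)$ by $c/s^2$ in (A.2). Iterating (A.2) shows that $r\le r_c$. It also shows that $r_c$ is a power series in $c$ with nonnegative coefficients and constant term 1. Consequently,

$$r^2(r^2-1)\le r_c^2(r_c^2-1)\le\tfrac43c\,r_{3/4}^2(r_{3/4}^2-1).$$

For $c=3/4$, the differential equation has solutions $s^{3/2}$ and $s^{-1/2}$, so $r_{3/4}=(a+w)/(2\sqrt{aw})$. Therefore

$$3r^2(r^2-1)\le\frac{c(a+w)^2d^2}{4a^2w^2}\le Q(a)d^2 .$$

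As $d<0$, (A.3) now gives $\Delta'>0$ wherever $\Delta>0$. Since $\Delta$ vanishes at $w$, it cannot be positive to the left of $w$. □

***Proof of Lemma 2.*** The function $\operatorname{tr}\chi(V-sbb^T)$ is convex in $s\in[0,1]$. Hence it suffices to treat the case $\|\chi(V)b\|=1$.

Restrict attention to the smallest $V$-invariant subspace containing $b$, since $V$ and $V-bb^T$ agree on its orthogonal complement. On this subspace, $V$ has distinct eigenvalues $\psi_1(a_k)$, $1\le k\le n$, and $b$ has nonzero components $\beta_k$ along the eigenvectors. The eigenvalues $\psi_1(w_j)$ of $V-bb^T$ satisfy

$$\sum_k\frac{\beta_k^2}{\psi_1(a_k)-\psi_1(w_j)}=1,\qquad a_1<w_1<a_2<\dots<a_n<w_n .$$

The numbers $\pi_k=a_k^2\beta_k^2$ are positive and sum to 1. Since $a^{-2}=\psi_1(a)-\psi_1(a+1)$, the last equation can be written as

$$\sum_k\pi_kT(a_k,w_j)\Big(\frac1{w_j-a_k}-1\Big)=0,\qquad1\le j\le n.\tag{A.4}$$

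We have to show that $s_0=\sum_j(w_j-a_j)$ is at least 1. Suppose $s_0<1$. Write

$$\prod_k\frac{z-a_k}{z-w_k}=1+\sum_j\frac{\lambda_j}{z-w_j}.$$

Interlacing gives $\lambda_j>0$. Expansion at infinity gives $\sum_j\lambda_j=s_0$, and putting $z=a_k$ gives $\sum_j\lambda_j/(w_j-a_k)=1$. Define

$$f_{kj}=\lambda_j\Big(\frac1{w_j-a_k}-1\Big),\qquad F_{kl}=\sum_{j\ge l}f_{kj}.$$

Then $F_{k1}=1-s_0>0$ for all $k$.

Fix $l\ge2$. If $k\ge l$, then $f_{kj}<0$ for all $j<l$, so $F_{kl}>0$. Over $k\le l$, the quantity $F_{kl}$ increases with $k$, because all its denominators are positive. Thus there is an index $k(l)$ such that $F_{kl}\le0$ for $k<k(l)$ and $F_{kl}>0$ for $k\ge k(l)$.

Put $c_1=1$, and choose $c_2,\dots,c_n>0$ successively so that

$$D_{kl}=c_lT(a_k,w_l)-c_{l-1}T(a_k,w_{l-1})$$

vanishes at $k=k(l)$. By Lemma A.2, $D_{kl}\le0$ for $k<k(l)$ and $D_{kl}\ge0$ for $k>k(l)$. Hence $D_{kl}F_{kl}\ge0$ throughout. Summation by parts gives, for every $k$,

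$$\sum_jc_jT(a_k,w_j)f_{kj}=T(a_k,w_1)F_{k1}+\sum_{l\ge2}D_{kl}F_{kl}>0 .$$

Multiply by $\pi_k$ and sum over $k$. The left-hand side becomes zero by (A.4), a contradiction. □

***Proof of Theorem 1.*** Write $|\alpha|=\sum_i\alpha_i$, $A=\chi\{V(\alpha)\}$ and $F(\alpha)=\operatorname{tr}A$. By Lemma 1(a),

$$\sum_i\alpha_ix_i^TAb_i=F(\alpha).\tag{A.5}$$

By Lemmas 1(b) and 2, whenever $\|Ab_i\|\ge1$,

$$F(\alpha+e_i)\ge\operatorname{tr}\chi\{V(\alpha)-b_ib_i^T\}\ge F(\alpha)+\|Ab_i\|^2.\tag{A.6}$$

Suppose $F(\alpha)\ge\rho|\alpha|$ for some $\rho>1$. By (A.5), some $i$ has $\|Ab_i\|\ge\rho$, and then (A.6) gives $F(\alpha+e_i)\ge\rho(|\alpha|+1)$. Repeating this step produces shapes $\alpha'$ with $|\alpha'|$ arbitrarily large and $F(\alpha')\ge\rho|\alpha'|$.

On the other hand, $\psi_1(a)\le1/(a-1)$ for $a>1$, so $\chi(\lambda)\le1+1/\lambda$. By Lemma 1(c),

$$F(\alpha')\le q+\operatorname{tr}K(\alpha')\le q+|\alpha'|.$$

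This contradiction proves the inequality.

Next, suppose $X$ has exactly $q$ distinct rows. Let them form the matrix $Z$, and let $D$ be the diagonal matrix of their total shapes. For a row $z^T$ with total shape $a$, the logarithm of the sum of the corresponding $e^{y_i}$ is $z^T\theta$ plus a log-gamma variable of shape $a$. This variable has variance $\psi_1(a)$. It is independent of the residuals, since a sum of independent gamma variables with common scale is independent of their ratios. After centering, these statistics therefore give the Pitman estimator, and

$$V(\alpha)^{-1}=Z^T\psi_1(D)^{-1}Z.\tag{A.7}$$

If $Z$ is orthogonal, then $F(\alpha)=\operatorname{tr}D=|\alpha|$.

Conversely, suppose $F(\alpha)=|\alpha|$. The inequality just proved and (A.6) give $\|Ab_i\|\le1$ for every $i$. Then (A.5) forces $Ab_i=x_i$ and $\|x_i\|=1$. By Lemma 1(a), $A=K(\alpha)$.

Moreover, equality now holds throughout (A.6). Thus $F(\alpha+e_i)=|\alpha|+1$, and Lemma 1(b) holds with equality. The Pitman estimator is unique almost everywhere, so

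$$\hat\theta_{\alpha+e_i}=\hat\theta_\alpha-K(\alpha)^{-1}x_i .$$

By induction, all these conclusions hold at every $\alpha'$ obtained by adding nonnegative integers to the entries of $\alpha$.

Pass from $\alpha$ to $\alpha+e_i+e_j$ in the two possible orders. With $K=K(\alpha)$, we get

$$K^{-1}x_i+(K+x_ix_i^T)^{-1}x_j=K^{-1}x_j+(K+x_jx_j^T)^{-1}x_i ,$$

that is,

$$(x_i^TK^{-1}x_j)\Big(\frac{x_i}{1+x_i^TK^{-1}x_i}-\frac{x_j}{1+x_j^TK^{-1}x_j}\Big)=0 .$$

Since the rows have unit length, either $x_i=x_j$ or $x_i^TK^{-1}x_j=0$. The distinct rows are thus linearly independent, and there are exactly $q$ of them.

Now (A.7) and $A=K$ give $Z^T\psi_1(D)^{-1}Z=\psi_1(Z^TDZ)^{-1}$ at every such $\alpha'$. Let all the shapes tend to infinity, and use $1/\psi_1(a)=a-\frac12+o(1)$. This yields $Z^TZ=I_q$. □

***Proof of Theorem 2.*** (a) By the equivalence theorem of Kiefer and Wolfowitz (1960), $x^T(G^*)^{-1}x\le q$ on $\Omega$. The assertion is invariant under linear reparametrization, so we may take $qG^*=I_q$. Then Theorem 1 applies.

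Let the eigenvalues of $V$ be $\psi_1(a_k)$. Since $\sum_ka_k\le N\alpha_0$, and $\log\psi_1$ is strictly convex and decreasing, we have $\det V\ge\psi_1(N\alpha_0/q)^q$. Equality means that every $a_k$ equals $N\alpha_0/q$. By Theorem 1 and (A.7), this holds exactly when $X$ is an equal replication of an orthonormal basis, which is the stated condition.

(b) If $\varepsilon_i$ has shape $\alpha_0\le1$, then $-\alpha_0\varepsilon_i$ has density $\exp(-z-e^{-z/\alpha_0})/\Gamma(1+\alpha_0)$. This is bounded by $2e^{-|z|}$ and tends almost everywhere to the standard exponential density as $\alpha_0\to0$.

Let $f$ be bounded and measurable. Under these rescaled errors, the mean squared error matrix of $(X^TX)^{-1}X^Ty-f(My)$ is at least $\alpha_0^2V(\alpha)$. By dominated convergence, it tends to the corresponding matrix under exponential errors. Since $\alpha_0^2\psi_1(N\alpha_0/q)\to(q/N)^2$, part (a) shows that the limit obeys the asserted bound. Approximating the Pitman correction in mean square by bounded functions $f$ gives the bound for $V$.

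In an $m$-fold saturated design, the smallest of the $m$ observations at a point $z$, less $1/m$, estimates $z^T\theta$ unbiasedly with variance $m^{-2}$. The resulting equivariant estimator attains the bound when $X^TX=NG^*$. □

***Proof of Lemma 3.*** Take $B$ symmetric. Unbiasedness means that $X^Tl=c$, $X^TBX=0$ and $\operatorname{tr}B=0$. The error of the estimator is then $(l+2BX\theta)^T\varepsilon+\varepsilon^TB\varepsilon$. Its variance is bounded in $\theta$ if and only if $B=MBM$.

Rescale so that $\mu_2=1$, and let $u$ be the vector of diagonal entries of $B$. The variance is

$$\|l\|^2+2\mu_3l^Tu+2\operatorname{tr}B^2+(\mu_4-3)\|u\|^2=\|l+\mu_3u\|^2+2\operatorname{tr}B^2+(\nu-2)\|u\|^2 .$$

On the space of symmetric $B=MBM$, the map $B\mapsto u$ has adjoint $d\mapsto M\operatorname{diag}(d)M$, and the composite of the two is $R$. So $u$ ranges over the column space of $R$. For given $u$, the least value of $\operatorname{tr}B^2$ is $u^TR^+u$, where $+$ denotes the Moore–Penrose inverse. The last two terms of the variance then add up to $\gamma^2u^T\Phi^+u$.

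Put $\mu_3u=-\Phi^{1/2}z$ and $k=l+\mu_3u$. The problem becomes that of minimizing $\|k\|^2+\|z\|^2$ subject to

$$X^Tk+X^T\Phi^{1/2}z=c,\qquad 1_N^T\Phi^{1/2}z=0 .$$

Let $\Pi$ be the orthogonal projector on the complement of $\Phi^{1/2}1_N$. This vector is nonnull because $1_N^TR1_N=N-q$. The minimum is $c^T(X^TX+X^T\Phi^{1/2}\Pi\Phi^{1/2}X)^{-1}c$, which equals $c^TC(X)^{-1}c$. □

***Proof of Lemma 4.*** Put $\bar h=1/m$. For an $m$-fold saturated design, $\delta=0$ and $RX=(1-\bar h)X$. Hence

$$C(X)=(1+\tau_m)X^TX-\tau_mX^T1_N1_N^TX/N,\tag{A.8}$$

and equality follows.

For a general design, reparametrize so that $X$ has orthonormal columns, the last $q-1$ being orthogonal to $1_N$. Let the first column have entries $u_i$ with mean $v\ge0$. Then

$$\delta=1-Nv^2=\sum_i(u_i-v)^2,\qquad u_i^2\le h_i,\qquad \sum_i(h_i-\bar h)=0 .$$

The function $\varphi$ is increasing and linear fractional with no pole in $[0,1]$, so it is operator monotone there. By (1), $\Phi\le\operatorname{diag}(\varphi_i)$, where $\varphi_i=\varphi(1-h_i)$. Let $\tilde X$ be $X$ with $v$ subtracted from each entry of its first column. By (2),

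$$C(X)\le I_q+\tilde X^T\Phi\tilde X\le I_q+\tilde X^T\operatorname{diag}(\varphi_i)\tilde X.$$

Bound the determinant by the product of the diagonal entries. Then bound the logarithm by its tangent at 1 for the first entry, and at $1+\tau_m$ for the others. This gives

$$\log\frac{\det C(X)}{(1+\tau_m)^{q-1}e^{\tau\delta}}\le\sum_i(\varphi_i-\tau)(u_i-v)^2+\frac{1}{1+\tau_m}\sum_i(h_i-u_i^2)(\varphi_i-\tau_m).$$

The first sum is nonpositive, so it may also be divided by $1+\tau_m$.

Let $\ell(h)=\nu(1-h)+2h$ and $\omega=\nu/\ell(\bar h)$. Then

$$\varphi_i-\tau=-\frac{2\gamma^2h_i}{\nu\,\ell(h_i)},\qquad \varphi_i-\tau_m=-\frac{2\gamma^2(h_i-\bar h)}{\ell(\bar h)\,\ell(h_i)} .$$

It is therefore enough to show that

$$\sum_i\frac{h_i(u_i-v)^2/\omega+(h_i-u_i^2)(h_i-\bar h)}{\ell(h_i)}\ge0 .$$

Subtract $\sum_i(h_i-\bar h)(\bar h-v^2)/\ell(\bar h)$, which is zero. The sum becomes $\sum_iL(u_i,h_i)/\ell(h_i)$, where

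$$L(u,h)=\kappa(h-\bar h)^2-(u^2-v^2)(h-\bar h)+h(u-v)^2/\omega,\qquad\kappa=\ell(v^2)/\ell(\bar h).$$

We show that $L(u,h)\ge0$ whenever $u^2\le h$. Replacing $u$ by $|u|$ does not increase $L$, so take $u\ge0$. The middle term is negative in only two cases.

(i) Let $u>v$ and $h>\bar h$. Since $v^2\le1/N\le\bar h/2$, we have $(u+v)^2\le(1+2^{-1/2})^2h<3h$. Also, $\kappa/\omega=\ell(v^2)/\nu\ge1-v^2\ge3/4$. Hence $(u+v)^2\le4\kappa h/\omega$, and $L$ is a nonnegative quadratic form in $h-\bar h$ and $u-v$.

(ii) Let $u<v$ and $h<\bar h$. With $\eta=v^2/\bar h\le1/2$, we have $\kappa=\eta+(1-\eta)\omega$. Apply the arithmetic-geometric mean inequality to the terms $(1-\eta)\omega(h-\bar h)^2$ and $h(u-v)^2/\omega$. This gives

$$L(u,h)\ge(\bar h-h)\big[u^2-\eta h+2\{(1-\eta)h\}^{1/2}(v-u)\big].$$

The bracket is concave in $h\in[0,\bar h]$ and equals $u^2$ at $h=0$. At $h=\bar h$, it is at least $(v-u)^2$, because $(1-\eta)\bar h\ge v^2$. So it is nonnegative. □

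***Proof of Theorem 3.*** A nonsingular measure on $q$ points has $g^TG^{-1}g=1$, so $\det H=(1-t)\det G$. An optimal measure $p$ of this kind is therefore uniform. Reparametrize so that its support consists of the unit vectors. Then $g=1_q/q$ and $H^{-1}=qI_q+\tau1_q1_q^T$.

By Lemma 3(a) of Bose and Mukerjee (2014), applied to the support of $p$ together with any $x\in\Omega$,

$$(1-t)x^TH^{-1}x+t(x-g)^TH^{-1}(x-g)\le q.$$

Here this reads $\|x\|^2+(\tau/q)(1_q^Tx-1)^2\le1$. Sum over the rows of $X$, and note that $\|X1_q-1_N\|^2\ge N\delta$. We obtain $\operatorname{tr}(X^TX)\le N(1-\tau\delta/q)$, and hence

$$\det(X^TX)\le m^q(1-\tau\delta/q)^q\le m^qe^{-\tau\delta}.$$

By Lemma 4, $\det C(X)\le m^q(1+\tau_m)^{q-1}$. Every design described in the theorem attains this value.

Conversely, equality forces $\delta=0$ and $X^TX=mI_q$. Hence $\|x_i\|=1$ and $h_i=1/m$ for all $i$. Then $\Phi1_N=\tau_m1_N$ and $\Phi\le\tau_mI_N$, so $C(X)$ is bounded above by the right-hand side of (A.8). These two matrices have the same determinant and are therefore equal.

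It follows that $\Phi X=\tau_mX$, and so $RX=(1-1/m)X$. Consequently,

$$\sum_{i<j}M_{ij}^2\|x_i-x_j\|^2=\operatorname{tr}[X^T\{(1-1/m)I_N-R\}X]=0 .$$

For $i\ne j$, we have $M_{ij}=-x_i^Tx_j/m$, so any two rows are equal or orthogonal. Since $X^TX=mI_q$, the design is $m$-fold saturated on an orthonormal basis. The uniform measure on this basis has the same $\det H$ as $p$. □

***Proof of Theorem 4.*** Let $G_0=(q+1)(I_q+J_q)/4$. For any $q$, a binary vector $x$ with $j$ ones satisfies

$$x^TG_0^{-1}x=4j(q+1-j)/(q+1)^2\le1.\tag{A.9}$$

Hence $\operatorname{tr}\{G_0^{-1}G(p)\}\le1$, and

$$\det\{qG(p)\}\le\det G_0=4^{-q}(q+1)^{q+1},\tag{A.10}$$

with equality only if $qG(p)=G_0$.

The matrix $Z$ of a Hadamard design has $Z^TZ=G_0$, so $qG^*=G_0$. Conversely, let $Z$ be a square binary matrix with $Z^TZ=G_0$. Then $ZG_0^{-1}Z^T=I_q$, so each row has $(q+1)/2$ ones by (A.9). Its rows thus form a Hadamard design. Part (a) now follows from Theorem 2.

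For (b), the uniform measure on a Hadamard design maximizes $\det H$, by the result quoted in Section 3. By (A.10), every optimal measure on $q$ points is of this kind. Now apply Theorem 3.

For (c), the same quoted result shows that some measure has a strictly larger $\det H$. Round it to $N$ runs and use $C(X)/N\to H(p)/(1-t)$. □

***Proof of Theorem 5.*** Let $n=q+1$, and let $D_n$ be the maximal determinant of a $\pm1$ matrix of order $n$. The maximal binary determinant of order $q$ is $2^{-q}D_n$. By Theorem 2, (A.7) and (A.10), the *D*-efficiency under log-gamma errors is at least $(D_n^2/n^n)^{1/q}$. The same bound holds under exponential errors, using the estimator in the proof of Theorem 2(b).

Under second-order estimation, Lemma 4 and $\delta\le1$ give this bound multiplied by $e^{-\tau/q}$. Finally, Brent and Osborn (2013, Corollary 13) proved that $n\log n-2\log D_n=O(n^{21/40}\log n)$. □
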